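# The Memory Cost of Debiasing Regression Functionals over Hölder Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Debiased machine learning (DML) estimates an $L_2$ continuous affine functional of a regression with a remainder bounded by the product of two first step errors. Smoothness permits smaller remainders. We find how much memory this improvement costs. An estimator reads the sample $T$ times, keeps $S$ bits, and may consult given first step fits for free. The regressors have a density bounded above and below on a cube. The first step errors have known sup norm rates and known Hölder orders. We treat the average treatment effect, a policy effect, and the expected conditional covariance, in the worst case over the fits. When the two Hölder orders add to at least half the dimension and $S$ exceeds a power of $\ln n$, we determine the minimax error up to logarithms as a function of $n$ and $TS$. When the fits attain the usual nonparametric rates, the product rate condition of DML is necessary for root-n consistency unless $TS$ grows as a power of $n$. A new automatic estimator attains the upper bound for all affine functionals with a bounded Riesz representer, under second moment conditions. The lower bounds use no computational conjecture.

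Keywords: Regression functionals, Riesz representers, debiased machine learning, streaming, minimax rates.

## 1 Introduction

Treatment effects, policy effects, and conditional covariances are affine functionals of a regression $\gamma_0$ that have a Riesz representer (RR) $\alpha_0$. Chernozhukov, Newey, and Singh (2018), henceforth CNS, showed how to learn $\alpha_0$ from evaluations of the functional and combine it with any regression learner. If the two learners converge at rates $n^{-d_\alpha}$ and $n^{-d_\gamma}$, the resulting DML estimator is root-n consistent under the product rate condition $d_\alpha+d_\gamma\ge 1/2$. Once the learners are trained, debiasing is a single running average.

A basic question is whether the product rate condition is a real barrier. It is one when nothing is known beyond the two rates. It is not one when smoothness is also known. Suppose that $\alpha_0$ and $\gamma_0$ both have $q\xi$ derivatives in $q$ variables. With rate optimal learners the product rate condition is $\xi\ge1/2$, while higher order estimators need only $\xi>1/4$. Those estimators compare observations with one another at a fine resolution, which is much more demanding than averaging.

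We show that the extra demand cannot be avoided, and we measure it. We consider estimators that make $T$ sequential passes over the data with $S$ bits of working memory, and we call $B=TS$ the budget. The first step fits are available for free, and computation between observations is unlimited. We assume that the regressor density is bounded above and below, and that the first step errors obey sup norm and Hölder bounds. For the three examples above, in the worst case over the fits, we obtain the following results up to logarithmic factors.

First, if the fits attain the usual nonparametric rates, then every estimator has error at least $n^{-d_\alpha-d_\gamma}/\sqrt B$. Shrinking the DML remainder by a factor $\lambda$ thus takes a budget of $\lambda^2$. The product rate condition is therefore the exact frontier of root-n estimation with a budget $n^{o(1)}$, even though the smoothness is known.

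Second, let the Hölder orders be $q\xi_\alpha$ and $q\xi_\gamma$, with $\xi_\alpha+\xi_\gamma>1/2$. We find the minimax error at every budget, provided $S$ exceeds a power of $\ln n$. With positive orders and no first step fits, the budget needed for root-n estimation is $n^\kappa$, where

$$\kappa=\frac{(1/2-\xi_\alpha)_++(1/2-\xi_\gamma)_+}{\xi_\alpha+\xi_\gamma}. \tag{1.1}$$

The same budget gives asymptotic normality with the DML influence function. As the smoothness falls to the statistical limit $\xi_\alpha+\xi_\gamma=1/2$, the budget approaches the size of the sample. When both indices are at least $1/2$, one pass and a power of $\ln n$ bits suffice. That is too little memory to hold an estimate of either $\alpha_0$ or $\gamma_0$ with polynomial accuracy.

Our estimator is automatic in the sense of CNS. It uses evaluations of the functional, and needs neither the form of the RR nor any smoothness of the regressor density. It splits the DML remainder by resolution and location. It then repeatedly learns the RR and the regression on a few randomly chosen cells, uses them, and discards them.

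The statistical limits without memory constraints are well studied. Bickel and Ritov (1988) treated quadratic density functionals. Robins et al. (2008, 2009) developed higher order estimators and identified the threshold $\xi_\alpha+\xi_\gamma=1/2$. Liu et al. (2017) removed the need for a smooth regressor density; see also Newey and Robins (2018). Balakrishnan, Kennedy, and Wasserman (2023) and Jin and Syrgkanis (2025) proved that the product rate is optimal when only first step rates are known. Improvements that use further structure appear in Bradic et al. (2019), Bonvini et al. (2024), Gu et al. (2026), Gu (2026), Hu and Simchi-Levi (2026), and Chernozhukov and Shi (2026). The lower bounds in this literature place no limit on computation. Ours apply where an improvement is statistically possible.

The closest work on memory concerns discrete distributions. Crouch et al. (2016) studied collision probabilities, and Diakonikolas et al. (2019) and Canonne and Yang (2024) studied uniformity testing. Dagan and Shamir (2018) and Dudeja and Hsu (2024) gave lower bounds with several passes for other high dimensional problems. A difficulty here is that there are two unknown functions of unequal size. The larger may be easy to learn at any one location, so we must compare two mixtures that may both be easy to tell apart from noise. We know of no earlier sharp memory bounds for these regression functionals.

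Several ideas are borrowed. Lemma A3 is a version, for more general vectors, of the bound of Hadar et al. (2019) on the communication needed to estimate a correlation. Its proof uses a second order cancellation in the spirit of Chakrabarti and Regev (2012). Viewing a stream as a communication protocol goes back at least to Alon, Matias, and Szegedy (1999). Our estimator combines the CNS objective with stochastic approximation (Robbins and Monro, 1951) and multilevel sampling (Giles, 2008).

We do not treat unordered sparse dictionaries, nonlinear functionals, adaptation to unknown exponents, or random access to the data.

Section 2 gives the model and the estimator. Section 3 gives its large sample properties, and Section 4 the lower bound. Section 5 derives the budget needed for root-n consistency. Proofs are in Section 6.

## 2 Learning Affine Functionals with Limited Memory

Let $W_1,\dots,W_n$ be i.i.d. copies of $W$, which contains an outcome $Y$ and regressors $X=(D,Z)$. Here $D$ takes values in a fixed finite set, possibly a single point, and $Z\in[0,1]^q$. Write $\langle g,h\rangle=E[g(X)h(X)]$, $\|g\|^2=\langle g,g\rangle$, and $\gamma_0(x)=E[Y|X=x]$. For a known $m(w,\gamma)$ that is affine in $\gamma$, the parameter and its RR satisfy

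$$\theta_0=E[m(W,\gamma_0)],\qquad E[m(W,g)-m(W,0)]=\langle\alpha_0,g\rangle\quad\text{for all }g.$$

We use three examples from CNS. In the first two, $D$ is binary and $\pi_0(z)=\Pr(D=1|Z=z)$.

- The average treatment effect has $m(w,\gamma)=\gamma(1,z)-\gamma(0,z)$ and $\alpha_0(x)=d/\pi_0(z)-(1-d)/[1-\pi_0(z)]$.
- The effect of the policy that treats everyone has $m(w,\gamma)=\gamma(1,z)-y$ and $\alpha_0(x)=d/\pi_0(z)$.
- The expected conditional covariance of $Y$ and another variable $Y^\circ$ given $X=Z$ has $m(w,\gamma)=y^\circ[y-\gamma(x)]$ and $\alpha_0(x)=-E[Y^\circ|X=x]$.

DML rests on the identity

$$E\big[m(W,\gamma)+\alpha(X)\{Y-\gamma(X)\}\big]=\theta_0-\langle\alpha_0-\alpha,\gamma_0-\gamma\rangle. \tag{2.1}$$

Fix a constant $C_0\ge10$.

**Assumption 1:** *The density of $X$ lies in $[1/C_0,C_0]$. Also $E[Y^2|X]\le C_0$, $|\alpha_0|\le C_0$, $E[m(W,0)^2]\le C_0$, and $E[\{m(W,g)-m(W,0)\}^2]\le C_0\|g\|^2$ for all $g$.*

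Let $\bar\alpha$ and $\bar\gamma$ be given functions, which may depend on $n$. They represent learners trained on other data. Their errors are $\alpha^*=\alpha_0-\bar\alpha$ and $\gamma^*=\gamma_0-\bar\gamma$.

**Assumption 2:** *There are fixed $d_\alpha,d_\gamma\in[0,1/2]$ and $\xi_\alpha,\xi_\gamma\ge0$, with $d_\alpha+\xi_\alpha>0$ and $d_\gamma+\xi_\gamma>0$, such that $|\alpha^*|\le C_0n^{-d_\alpha}$ and $|\gamma^*|\le C_0n^{-d_\gamma}$. For each $d$, the functions $\alpha^*(d,\cdot)$ and $\gamma^*(d,\cdot)$ have Hölder norms of orders $q\xi_\alpha$ and $q\xi_\gamma$ at most $C_0$.*

The Hölder norm of order zero is the sup norm, so $\xi_\gamma=0$ describes a black box regression learner. Taking $\bar\alpha=\bar\gamma=0$ and $d_\alpha=d_\gamma=0$ describes estimation with no first step. Let $\mathcal F_n$ be the set of distributions that satisfy both assumptions.

A *$(T,S)$ estimator* reads $W_1,\dots,W_n$ in this order, $T$ times. Between observations it holds one of at most $2^S$ states. Each new state is an arbitrary measurable function of the old state, the current observation, its position, the pass number, and a read-only random tape independent of the data. The estimate is a function of the final state and the tape. All these functions may depend on $n$, $m$, $\bar\alpha$, $\bar\gamma$, and the constants above. The budget is $B=TS\ge1$.

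Our rates are expressed through

$$e_\alpha(k)=\min\{n^{-d_\alpha},k^{-\xi_\alpha}\},\qquad e_\gamma(k)=\min\{n^{-d_\gamma},k^{-\xi_\gamma}\},\qquad e(k)=\max\{e_\alpha(k),e_\gamma(k)\},$$

$$v(k)=e(k)\sqrt{\frac kn}+\frac kn,\qquad r_n(B)=\sup_{1\le k\le n}\min\Big\{e_\alpha(k)e_\gamma(k),\ \frac{v(k)}{\sqrt B}\Big\}. \tag{2.2}$$

The first entry of the minimum bounds the part of the DML remainder that appears at a resolution of $k$ cells. The second is the accuracy with which a budget $B\le k$ can estimate that part.

We now describe the estimator. A *level* is a number $k\in\{1,2^q,2^{2q},\dots\}$. At level $k$ the cube is divided into $k$ equal subcubes, and a *cell* $c$ is the set of $x$ with $z$ in one subcube. Let $\mathcal V_c$ consist of the functions that vanish off $c$ and on $c$ are, for each $d$, polynomials in $z$ of degree at most $\lceil q\max\{\xi_\alpha,\xi_\gamma\}\rceil$. Let $\mathcal V_c^+\supset\mathcal V_c$ be the sum of these spaces over the $2^q$ subcells of $c$. The dictionaries $b_c$ and $b_c^+$ are bases of $\mathcal V_c$ and $\mathcal V_c^+$, orthonormal for the uniform distribution on $c$.

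Put

$$\tilde m(w,g)=m(w,g)-m(w,0)-\bar\alpha(x)g(x),\qquad \tilde Y=Y-\bar\gamma(X).$$

The functional $\tilde m$ has RR $\alpha^*$, and $\tilde Y$ has regression $\gamma^*$. For a dictionary $b$ at level $k$ and a run of $L$ observations, start from zero and update

$$\rho_i=\rho_{i-1}+\eta\{\tilde m(W_i,b)-b(X_i)b(X_i)'\rho_{i-1}\}, \tag{2.3}$$

$$\beta_i=\beta_{i-1}+\eta\{b(X_i)\tilde Y_i-b(X_i)b(X_i)'\beta_{i-1}\},\qquad \eta=\frac{C_1k\ln n}{L}. \tag{2.4}$$

Recursion (2.3) is stochastic gradient descent on the unpenalized minimum distance objective of CNS. The constant $C_1$, and then $C_2$ and $C_3$ below, are chosen sufficiently large.

Let $k_0$ be the smallest level above $(\ln n)^{A_0}$, where $A_0$ is fixed so that $e(k_0)\le(\ln n)^{-3}$ for large $n$. Let $k_1$ be the largest level below $n/(\ln n)^6$.

*The coarse step.* Set $L=\lfloor n/\ln n\rfloor$. In every cell of level $k_0$, with $b=b_c$, run (2.3) on the first $L$ observations and (2.4) on the next $L$. Add the fitted functions to $\bar\alpha$ and $\bar\gamma$ to obtain $\hat\alpha$ and $\hat\gamma$. Let $\tilde\theta$ and $\hat V$ be the sample mean and variance of $m(W_i,\hat\gamma)+\hat\alpha(X_i)[Y_i-\hat\gamma(X_i)]$ over the remaining observations.

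*The corrections.* Call a level $k$ *active* if $k_0\le k<k_1$ and $v(k)/\sqrt B<e_\alpha(k)e_\gamma(k)$. For each active level, let $s$ be the largest power of two not exceeding $\min\{k,B/(C_3\ln^2n)\}$, and set

$$L=\min\big\{\lfloor n/3\rfloor,\ \lceil C_2k\ln n/e(k)^2\rceil\big\}.$$

Divide the cells into $s$ strata of equal size. Divide the sample into $\lfloor n/(3L)\rfloor$ consecutive rounds of $3L$ observations. In each round, independently draw one cell $c$ uniformly from each stratum, and do the following for every drawn cell.

1. On the first $L$ observations, run (2.3) with $b_c$ and set $\hat\alpha_c=b_c'\rho_L$.
2. On the next $L$, run (2.4) with both $b_c^+$ and $b_c$. Let $\hat g_c$ be the first fitted function minus the second.
3. On the last $L$, average $\tilde m(W_i,\hat g_c)-\hat\alpha_c(X_i)\hat g_c(X_i)$.

Sum these averages over the drawn cells and multiply by $k/s$. Let $\hat\Delta_k$ be the mean of the result over rounds. The estimator is

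$$\hat\theta=\tilde\theta+\sum_{k\text{ active}}\hat\Delta_k. \tag{2.5}$$

Each stratum needs only a bounded number of stored values, and we keep each value to $O(\ln n)$ bits. Different strata share nothing except the running total. They can therefore be run together in one pass or spread over several.

## 3 Large Sample Inference

Let $\psi_0(w)=m(w,\gamma_0)-\theta_0+\alpha_0(x)[y-\gamma_0(x)]$. This is the DML influence function, which is the efficient one in the nonparametric model.

**Theorem 1:** *Under Assumptions 1 and 2 there is a constant $A$ such that, for large $n$, any $T\ge1$, and any $S\ge(\ln n)^A$, the pair $(\hat\theta,\hat V)$ can be computed with $T$ passes and $S$ bits. Uniformly over $\mathcal F_n$,*

$$\hat\theta-\theta_0=\frac1n\sum_{i=1}^n\psi_0(W_i)+o_p(n^{-1/2})+O_p\Big((\ln n)^A\big\{r_n(B)+e_\alpha(n)e_\gamma(n)\big\}\Big).$$

*For a fixed distribution that belongs to every $\mathcal F_n$, $\hat V\xrightarrow{p}V=E[\psi_0(W)^2]$.*

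When the last term is $o_p(n^{-1/2})$ and $V>0$, the usual Wald interval is valid at such a distribution. The term $e_\alpha(n)e_\gamma(n)$ accounts for cells too small to contain several observations. It is at most $n^{-\xi_\alpha-\xi_\gamma}$.

## 4 Lower Bounds

The next result shows that $r_n(B)$ cannot be improved. We take $\bar\gamma=0$ in all three examples. We take $\bar\alpha(x)=4d-2$ for the average treatment effect, $\bar\alpha(x)=2d$ for the policy effect, and $\bar\alpha=0$ for the conditional covariance. When $d_\alpha=0$ we may instead take $\bar\alpha=0$ in all three. We refer to these settings as *the three examples*.

**Theorem 2:** *In each of the three examples there is $c_0>0$ such that, for all $n\ge3$, all $T$ and $S$, and every $(T,S)$ estimator $\check\theta$,*

$$\sup_{F\in\mathcal F_n}\Pr\nolimits_F\Big(|\check\theta-\theta_0|\ge c_0\max\Big\{n^{-1/2},\frac{r_n(B)}{\ln^2n}\Big\}\Big)\ge\frac13.$$

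Suppose $S\ge(\ln n)^A$. Theorems 1 and 2 then show that the minimax error is $n^{-1/2}+r_n(B)$, up to logarithms, whenever $e_\alpha(n)e_\gamma(n)\le n^{-1/2}$. This covers all cases with $\xi_\alpha+\xi_\gamma\ge1/2$. Taking $k=n$ in (2.2) shows that the bounds also match whenever $e_\alpha(n)e_\gamma(n)\le B^{-1/2}$. In these cases passes and memory matter only through their product.

The proof perturbs $\alpha_0$ and $\gamma_0$ along a common random vector with one coordinate for each of $k$ cells. The parameter is then proportional to the ratio of the two amplitudes. We bound the part of the score for this ratio that an estimator can retain.

On any interval of observations, integration by parts splits the score into two terms. One is an inner product between the data in the interval and a vector that those data cannot predict. The other is a degenerate U-statistic, which bisection turns into inner products between adjacent intervals. The two factors of each inner product can interact only through the states at the ends of the intervals. These states carry $O(B)$ bits.

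## 5 The Memory Needed for Root-n Consistency

Call an estimator root-n consistent if $\sqrt n(\check\theta-\theta_0)$ is bounded in probability uniformly over $\mathcal F_n$. The usual nonparametric rate for index $\xi$ is $n^{-\xi/(2\xi+1)}$. We first consider fits that are at least this accurate.

**Corollary 3:** *In the three examples, suppose that $d_\alpha\ge\xi_\alpha/(2\xi_\alpha+1)$ and $d_\gamma\ge\xi_\gamma/(2\xi_\gamma+1)$. Then $r_n(B)\ge n^{-d_\alpha-d_\gamma}/\sqrt B$. If $d_\alpha+d_\gamma\ge1/2$, DML is root-n consistent with one pass and $O(\ln n)$ bits. If $d_\alpha+d_\gamma<1/2$, every root-n consistent $(T,S)$ estimator has, for some $c>0$ and all large $n$,*

$$TS\ge c\,n^{1-2d_\alpha-2d_\gamma}/\ln^4n.$$

We next give the budget that is necessary and sufficient when the product rate condition fails. Suppose that

$$d_\alpha+d_\gamma<\tfrac12<\max\{d_\alpha,\xi_\alpha\}+\max\{d_\gamma,\xi_\gamma\}. \tag{5.1}$$

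There is then a unique $K\in(1,n)$ with $e_\alpha(K)e_\gamma(K)=n^{-1/2}$. Define

$$B_n^*=n\sup_{1\le k\le K}v(k)^2\asymp\sup_{1\le k\le K}\{ke(k)^2+k^2/n\}.$$

**Corollary 4:** *Under Assumptions 1 and 2 and condition (5.1) there is a constant $A$ such that: i) if $S\ge(\ln n)^A$ and $B\ge B_n^*(\ln n)^A$, then $\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\sum_i\psi_0(W_i)+o_p(1)$ uniformly over $\mathcal F_n$; ii) if $B\le B_n^*/(\ln n)^A$, then no $(T,S)$ estimator is root-n consistent in the three examples.*

Under the conditions of both corollaries, root-n inference is statistically possible and impossible with a budget $n^{o(1)}$. We evaluate $B_n^*$ in two leading cases.

### 5.1 A Black Box Regression

Take $\xi_\gamma=0$, $d_\gamma>0$, $\xi_\alpha=\xi>0$, and $d_\alpha=\xi/(2\xi+1)$. This is the Hölder counterpart of the CNS setting, with a structured RR and an arbitrary regression learner. By Corollary 3, a budget $n^{o(1)}$ can give root-n consistency in the three examples exactly when

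$$\frac{\xi}{2\xi+1}+d_\gamma\ge\frac12.$$

Apart from the boundary, this is condition (4.2) of CNS, with $\xi$ as the approximation exponent.

If this condition fails but $\xi+d_\gamma>1/2$, Corollary 4 applies with

$$K=n^{(1/2-d_\gamma)/\xi},\qquad B_n^*\asymp K\,(n^{-2d_\gamma}+K/n).$$

Here we used $e_\alpha(k)^2\le n^{-2d_\alpha}\le K/n$.

### 5.2 No First Step

**Corollary 5:** *In Assumption 2, let $d_\alpha=d_\gamma=0$, $\xi_+=\xi_\alpha+\xi_\gamma>1/2$, and $\bar\xi=\max\{\xi_\alpha,\xi_\gamma\}$. Then $B_n^*\asymp n^\kappa$ for $\kappa$ in (1.1), and*

$$n^{-1/2}+r_n(B)\asymp n^{-1/2}+(n\sqrt B)^{-\xi_+/(1+\xi_+)}+(nB)^{-\xi_+/(1+2\bar\xi)}.$$

For equal indices $\xi\in(1/4,1/2)$, the minimax error is $n^{-1/2}+(n\sqrt B)^{-2\xi/(2\xi+1)}$ up to logarithms. It starts at the DML product rate and reaches $n^{-1/2}$ at $B=n^{1/(2\xi)-1}$.

When both indices are at least $1/2$, efficient inference takes one pass and a power of $\ln n$ bits. By comparison, describing a Hölder function of index $\xi$ to accuracy $\delta$ takes of order $\delta^{-1/\xi}$ bits (Kolmogorov and Tikhomirov, 1959).

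## 6 Appendix: Proofs of Results

Throughout, $C$ denotes a positive constant that may change from line to line. It depends only on $C_0$, $q$, the number of values of $D$, and the exponents in Assumption 2. For vectors $|\cdot|$ is the Euclidean norm. For matrices we use the operator norm $\|\cdot\|_{op}$, the Frobenius norm $\|\cdot\|_F$, and the trace inner product.

Let $P_k$ be the orthogonal projection, for $\langle\cdot,\cdot\rangle$, on the sum of the spaces $\mathcal V_c$ at level $k$. It acts separately on each cell. Approximation by a Taylor polynomial or by zero gives

$$\|1_c(I-P_k)\alpha^*\|^2\le Ce_\alpha(k)^2/k,\qquad \|1_c(I-P_k)\gamma^*\|^2\le Ce_\gamma(k)^2/k. \tag{6.1}$$

Define $g_c=1_c(P_{2^qk}-P_k)\gamma^*$, $\Delta_{k,c}=\langle\alpha^*,g_c\rangle$, and $\Delta_k=\sum_c\Delta_{k,c}$. Since $g_c$ is orthogonal to $\mathcal V_c$,

$$\|g_c\|^2\le Ce_\gamma(k)^2/k,\qquad|\Delta_{k,c}|\le Ce_\alpha(k)e_\gamma(k)/k. \tag{6.2}$$

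Each dictionary $b$ at level $k$ has bounded dimension and satisfies $|b|\le C$. The eigenvalues of $G=E[b(X)b(X)']$ lie in $[1/(Ck),C/k]$.

**Lemma A1:** *Suppose $L\le n$ and $\eta\sup|b|^2\le1/2$. Let $\delta$ be the final iterate of (2.3) or (2.4), minus the coefficient vector of the projection of $\alpha^*$ or $\gamma^*$, respectively, on $b$. If $C_1$ is large enough, then $E|\delta|^2\le C\eta$ and $|E\delta|\le Cn^{-8}$. If $\delta$ and $\tilde\delta$ come from (2.4) on the same observations in two different cells of one level, then $\|E[\delta\tilde\delta']\|_F\le Cn^{-8}$.*

Proof: The projection coefficients are bounded by $C$. In either recursion the error satisfies

$$\delta_i=\delta_{i-1}+\eta\{u_i-b(X_i)b(X_i)'\delta_{i-1}\},$$

where $u_i$ is a function of $W_i$ with $Eu_i=0$ and $E|u_i|^2\le C/k$. Given the past,

$$E[|\delta_i|^2\mid\delta_{i-1}]\le|\delta_{i-1}|^2-2\eta(1-\eta\sup|b|^2)\,\delta_{i-1}'G\delta_{i-1}+\frac{C\eta^2}k\le\Big(1-\frac\eta{Ck}\Big)|\delta_{i-1}|^2+\frac{C\eta^2}k.$$

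Also $E\delta_i=(I-\eta G)E\delta_{i-1}$. Since $\eta L/k=C_1\ln n$, iteration gives the first two conclusions.

For the third, an observation changes the iterate of (2.4) in at most one of the two cells. Hence $\Sigma_i=E[\delta_i\tilde\delta_i']$ satisfies

$$\Sigma_i=\Sigma_{i-1}-\eta G\Sigma_{i-1}-\eta\Sigma_{i-1}\tilde G.$$

This linear map is self-adjoint for the trace inner product. Its eigenvalues lie in $[0,1-\eta/(Ck)]$, and iteration again gives the result. *Q.E.D.*

**Lemma A2:** *For large $n$ and every active level, $E(\hat\Delta_k-\Delta_k)^2\le C(\ln n)^2v(k)^2/s$.*

Proof: We omit the argument $k$ from $e_\alpha$, $e_\gamma$, and $e$. The choice of $L$ gives

$$\frac{C_1}{2C_2}e^2\le\eta\le\max\Big\{\frac{C_1}{C_2}e^2,\ \frac{4C_1k\ln n}n\Big\},$$

so Lemma A1 applies when $C_2$ and $n$ are large.

Consider one round and put $f_c=1_c\alpha^*-\hat\alpha_c$. Given the drawn cells, Lemma A1, (6.1), and (6.2) yield

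$$E\|f_c\|^2\le C(e_\alpha^2+\eta)/k,\qquad E\|\hat g_c\|^2\le C(e_\gamma^2+\eta)/k,\qquad E\sup\hat\alpha_c^2\le C.$$

Orthogonality gives $\langle f_c,g_c\rangle=\Delta_{k,c}$. The error of the round is therefore $R_1+R_2+R_3$. Here $R_1$ is the deviation of the result of the round from its conditional mean $(k/s)\sum_c\langle f_c,\hat g_c\rangle$ given steps 1 and 2, and

$$R_2=\frac ks\sum_c\langle f_c,\hat g_c-g_c\rangle,\qquad R_3=\frac ks\sum_c\Delta_{k,c}-\Delta_k.$$

All sums are over the drawn cells.

The term $R_1$ has mean zero. By linearity, $\sum_c\tilde m(W,\hat g_c)=\tilde m(W,\sum_c\hat g_c)$. Assumption 1, disjointness of the cells, and independence of steps 1 and 2 then give

$$ER_1^2\le\frac{Ck^2}{s^2L}\cdot\frac{s(e_\gamma^2+\eta)}k\le\frac{C\eta(e_\gamma^2+\eta)}s.$$

Given step 1, $\langle f_c,\hat g_c-g_c\rangle$ is linear in the two coefficient errors from step 2. Its coefficients have norm at most $C\|f_c\|/\sqrt k$. Applying Lemma A1 to the diagonal and cross terms gives

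$$|ER_2|\le Cn^{-8},\qquad ER_2^2\le C\eta(e_\alpha^2+\eta)/s+Cn^{-8}.$$

Finally, $R_3$ is a sum of $s$ independent centered terms, so $ER_3^2\le Ce_\alpha^2e_\gamma^2/s$ by (6.2).

Since $e^2\le C\eta$, the error of a round has second moment at most $C\eta^2/s$. The rounds are i.i.d., and there are at least $n/(6L)=n\eta/(6C_1k\ln n)$ of them. Thus

$$E(\hat\Delta_k-\Delta_k)^2\le\frac{C\eta k\ln n}{sn}+Cn^{-16}.$$

The upper bound on $\eta$ completes the proof. *Q.E.D.*

**Proof of Theorem 1:** We first use exact arithmetic. By (2.1) and orthogonality, the mean of $\tilde\theta$ given $\hat\alpha$ and $\hat\gamma$ is

$$\theta_0-\langle(I-P_{k_0})\alpha^*,(I-P_{k_0})\gamma^*\rangle-\langle\hat\alpha-\bar\alpha-P_{k_0}\alpha^*,\ \hat\gamma-\bar\gamma-P_{k_0}\gamma^*\rangle.$$

By Lemma A1, the last inner product is $O_p(k_0\ln^2n/n)=o_p(n^{-1/2})$. The first equals

$$\sum_{k_0\le k<k_1}\Delta_k+\langle(I-P_{k_1})\alpha^*,(I-P_{k_1})\gamma^*\rangle,$$

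where the sum is over levels. By (6.1), the final term is at most $C(\ln n)^{6(\xi_\alpha+\xi_\gamma)}e_\alpha(n)e_\gamma(n)$ in absolute value.

An inactive level in the sum has $|\Delta_k|\le Ce_\alpha(k)e_\gamma(k)\le Cr_n(B)$. For an active level, Lemma A2 bounds the root mean square error by

$$C\ln n\,\frac{v(k)}{\sqrt k}+C\ln^2n\,\frac{v(k)}{\sqrt B}\le\frac C{\sqrt n\ln^2n}+C\ln^2n\ r_n(B).$$

Here we used that $e(k)$ and $\sqrt{k/n}$ are at most $(\ln n)^{-3}$. There are $O(\ln n)$ levels, so these errors total $o_p(n^{-1/2})+O_p(\ln^3n\ r_n(B))$.

Each summand of $\tilde\theta$ differs from $\theta_0+\psi_0(W)$ by

$$m(W,\hat\gamma)-m(W,\gamma_0)+(\hat\alpha-\alpha_0)(Y-\gamma_0)-\hat\alpha(\hat\gamma-\gamma_0).$$

By Lemma A1 and (6.1), $E\|\hat\alpha-\alpha_0\|^2$ and $E\|\hat\gamma-\gamma_0\|^2$ tend to zero. The two fits are independent, and $E\hat\alpha(x)^2\le C$ for every $x$. Assumption 1 then shows that this difference tends to zero in mean square.

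Consequently $\tilde\theta$ minus its conditional mean equals the corresponding average of $\psi_0(W_i)$, plus $o_p(n^{-1/2})$. Including the $o(n)$ omitted observations changes that average by $o_p(n^{-1/2})$. All bounds are uniform over $\mathcal F_n$, which proves the expansion. For a fixed distribution, the same mean square convergence and the law of large numbers give $\hat V\xrightarrow{p}V$.

It remains to count bits. The unbounded inputs are $\tilde Y_i$, $m(W_i,\bar\gamma)$, and the entries of $\tilde m(W_i,b)$ for all dictionaries. There are $O(n^2)$ of them, each with bounded second moment. With probability $1-O(n^{-2})$, all are at most $n^2$ in absolute value. On this event every stored quantity is bounded by a fixed power of $n$. Off this event the output may be arbitrary.

The updates (2.3) and (2.4) are nonexpansive, because $\|I-\eta bb'\|_{op}\le1$. Rounding after each update to a multiple of $n^{-a}$ thus changes each fitted coefficient by at most $Cn^{1-a}$. The outputs are polynomials of bounded degree in these coefficients and the inputs, with polynomially many terms and polynomially bounded weights. For a large fixed $a$, rounding the coefficients and the running sums changes the outputs by at most $1/n$. So $C\ln n$ bits per stored value suffice.

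The coarse step needs $O(k_0\ln n)$ bits, which is less than $S/2$ for large $A$. Each stratum needs $O(\ln n)$ bits, including the index of its current cell. The $T$ passes can therefore accommodate $B/(C\ln n)$ strata. All levels together have at most $2B/(C_3\ln n)$ strata, which fit when $C_3$ is large. *Q.E.D.*

We turn to the lower bound. Call a bounded, centered random vector $x\in\mathbb R^k$ *$(\sigma^2,R)$-regular* if

$$E[xx']\preceq\sigma^2I,\qquad Ee^{u'x}\le e^{R|u|^2},\qquad Ee^{x'Nx-E[x'Nx]}\le e^{R\sigma^2\|N\|_F^2}$$

for all $u$ and all symmetric $N$ with $\|N\|_{op}\le1/R$. The property is preserved when $\sigma^2$ or $R$ is increased.

**Lemma A3:** *Let $x$ and $y$ be independent and $(\sigma^2,R)$-regular. Let $\Pi$ take at most $e^h$ values, and suppose that $x$ and $y$ are also independent given $\Pi$. Then*

$$E\big[(x'E[y|\Pi])^2\big]\le28R\sigma^2h.$$

Proof: Fix a value $\pi$ of positive probability and let $\ell=-\ln\Pr(\Pi=\pi)$. For any bounded random variable $f$, Jensen's inequality gives

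$$E[f|\pi]\le\ln E[e^f|\pi]\le\ell+\ln Ee^f. \tag{6.3}$$

Let $w=E[y|\pi]$. Taking $f=w'y/(2R)$ gives $|w|^2\le4R\ell$. Define

$$\Phi=E[xx'|\pi]-E[xx'],\qquad\Psi=E[yy'|\pi]-ww'-E[yy'].$$

Both matrices are $\succeq-\sigma^2I$. For symmetric $N$ with $\|N\|_{op}\le\sigma^2$, apply (6.3) to the centered quadratic forms of $N/(2R\sigma^2)$. Since $|w'Nw|\le4R\sigma^2\ell$, this gives

$$\max\{\langle\Phi,N\rangle,\langle\Psi,N\rangle\}\le\Lambda+\tfrac12\|N\|_F^2,\qquad\Lambda=6R\sigma^2\ell. \tag{6.4}$$

Write $\Phi=\Phi_+-\Phi_-$ and $\Psi=\Psi_+-\Psi_-$ in terms of positive and negative parts. The negative parts have operator norm at most $\sigma^2$. Taking $N=-\Phi_-$ and $N=-\Psi_-$ in (6.4) shows that $\|\Phi_-\|_F^2\le2\Lambda$ and $\|\Psi_-\|_F^2\le2\Lambda$.

Next let $P$ project on the range of $\Phi_+$ and take $N=P\Psi_-P$. Then

$$\langle\Phi_+,\Psi_-\rangle=\langle\Phi,N\rangle\le2\Lambda.$$

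Likewise $\langle\Psi_+,\Phi_-\rangle\le2\Lambda$. Positive semidefinite matrices have nonnegative inner product, so $\langle\Phi,\Psi\rangle\ge-4\Lambda$.

Now average over $\Pi$. Conditional independence, followed by independence, gives

$$E\langle\Phi,\Psi+ww'\rangle=E\big\langle xx'-E[xx'],\ yy'-E[yy']\big\rangle=0.$$

Hence $E[w'\Phi w]\le4E\Lambda$, and

$$E(x'w)^2\le E[w'\Phi w]+\sigma^2E|w|^2\le28R\sigma^2E\ell.$$

Finally, $E\ell$ is the entropy of $\Pi$, which is at most $h$. *Q.E.D.*

Let $\iota_j$ denote the $j$th unit vector.

**Lemma A4:** *Divide $\{1,\dots,k\}$ into groups of size $\mu$. Let $(j_i,\zeta_i)$ be independent pairs with $|\zeta_i|\le1$ and $E[\zeta_i|j_i]=0$. Suppose that each $j_i$ is uniform on a prescribed group, and that each group is prescribed at most $R\ge1$ times. Then $x=\sum_i\zeta_i\iota_{j_i}$ is $(R/\mu,CR)$-regular for an absolute constant $C$.*

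Proof: For each $j$ we have $\sum_i\Pr(j_i=j)\le R/\mu$. The matrix $E[xx']$ is diagonal, so the covariance bound follows. Hoeffding's lemma, applied given the labels $j_i$, yields $Ee^{u'x}\le e^{R|u|^2/2}$.

For quadratic forms we use the moment generating function bound behind the Hanson–Wright inequality (Rudelson and Vershynin, 2013, proof of Theorem 1.1). It gives an absolute constant $C'$ such that $Ee^{\zeta'M\zeta}\le e^{C'\|M\|_F^2}$ whenever $\zeta$ has independent centered entries bounded by one, $M$ has zero diagonal, and $\|M\|_{op}\le1/C'$.

Let $\|N\|_{op}\le1/(CR)$ with $C$ large. Write $x'Nx-E[x'Nx]=Q_1+Q_2$, where

$$Q_1=\sum_{i\ne l}\zeta_i\zeta_lN_{j_ij_l},\qquad Q_2=\sum_i\big(\zeta_i^2N_{j_ij_i}-E[\zeta_i^2N_{j_ij_i}]\big).$$

No label occurs more than $R$ times. Given the labels, the matrix of $Q_1$ therefore has operator norm at most $2R\|N\|_{op}$ and squared Frobenius norm at most $R\sum_i|N\iota_{j_i}|^2$. Using $e^z\le1+2z$ on $[0,1]$,

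$$Ee^{2Q_1}\le\prod_iE\exp\big(4C'R|N\iota_{j_i}|^2\big)\le\exp\big(8C'R(R/\mu)\|N\|_F^2\big).$$

Using $e^z\le1+z+z^2$ on $[-1,1]$, we also have $Ee^{2Q_2}\le\exp(4(R/\mu)\|N\|_F^2)$. The Cauchy–Schwarz inequality gives the conclusion. *Q.E.D.*

We now introduce an auxiliary experiment. Let $k\le n$ be a power of two and let $0<\varepsilon\le1/2$. Draw $a_1,\dots,a_k$ independently and uniformly from $[-\varepsilon,\varepsilon]$. Given $a$, the observations $\omega_i=(j_i,t_i,U_i)$ are i.i.d. with the following law.

- The label $j_i$ is uniform on $\{1,\dots,k\}$.
- The type $t_i\in\{0,1\}$ is independent of $j_i$, with $\Pr(t_i=1)=1/4$.
- The sign $U_i\in\{-1,1\}$ has conditional mean $a_{j_i}$ if $t_i=0$, and $\lambda a_{j_i}$ if $t_i=1$.

Fix a deterministic procedure that reads these observations with $T$ passes and $S$ bits. In Lemmas A5 to A7, expectations are taken at $\lambda=0$.

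For an interval $J$ of observation indices, let $\Pi_J$ list the states on entering and leaving $J$ in all passes. It takes at most $2^{2B}$ values. For a function $f$ of $(a,\omega_J)$ define the seminorm

$$\|f\|_J^2=E\big[(E[f\mid a,\Pi_J])^2\big].$$

We use the following *product property*. Cut the sample at any fixed positions, and record the states at these positions in all passes. A given record occurs exactly when each segment carries its recorded entering states to its recorded leaving states. Here the part after the last cut and the part before the first cut together count as one segment. The event that a given record occurs is thus a product of events, one for each segment. So segments that are independent remain independent given the record. Moreover, the event for a segment $J$ depends only on $\Pi_J$.

**Lemma A5:** *Let $J_1,\dots,J_p$ be disjoint subintervals of $J$. If $f_l$ is a bounded function of $(a,\omega_{J_l})$ with $E[f_l|a]=0$, then $\|\sum_lf_l\|_J^2\le\sum_l\|f_l\|_{J_l}^2$.*

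Proof: Let $\Pi$ consist of $\Pi_J$ and all the $\Pi_{J_l}$. By the product property, $E[f_l|a,\Pi]=E[f_l|a,\Pi_{J_l}]$, and the $f_l$ are independent given $(a,\Pi)$. For $l\ne l'$ this gives

$$E\big[E[f_l|a,\Pi]\,E[f_{l'}|a,\Pi]\big]=E[f_lf_{l'}]=0.$$

Thus $E[(E[\sum_lf_l|a,\Pi])^2]=\sum_l\|f_l\|_{J_l}^2$. Jensen's inequality completes the proof. *Q.E.D.*

Let $\tau(u)=(\varepsilon^2-u^2)/2$ and define

$$x_J=\sum_{i\in J}(1-t_i)\frac{\tau(a_{j_i})U_i}{1+a_{j_i}U_i}\,\iota_{j_i},\qquad y_J=\sum_{i\in J}t_iU_i\,\iota_{j_i}.$$

The scalar coefficients in these sums are centered given $a$ and the labels. They are bounded by $\varepsilon^2$ and by one, respectively. The score for $\lambda$ at zero from the interval $J$, given $a$, is $a'y_J$.

**Lemma A6:** *For every interval $J$,*

$$\|x_J'y_J\|_J^2\le C\varepsilon^4B(\ln n)^4\,\frac{|J|}k\max\Big\{1,\frac{|J|}k\Big\}. \tag{6.5}$$

*Also $E[a-x_J|\omega_J]=0$, and if $|J|\le k$ then*

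$$\|(a-x_J)'y_J\|_J^2\le C\varepsilon^2B(\ln n)^4. \tag{6.6}$$

Proof: Bisect $J$ repeatedly until single observations remain. One observation contributes nothing to $x_J'y_J$ by itself, since $t_i(1-t_i)=0$. Hence $x_J'y_J$ is the sum, over all bisected intervals $H$ with halves $H_1$ and $H_2$, of

$$f_H=x_{H_1}'y_{H_2}+x_{H_2}'y_{H_1}.$$

Each $f_H$ is centered given $a$.

Fix $H$, of length $L$. Let $\mu$ be the largest power of two not exceeding $\max\{1,k/L\}$, and divide the labels into groups of size $\mu$. Condition on $a$ and on the group of each $j_i$, $i\in H$. The count of any group is binomial with mean at most $\max\{1,L/k\}$. By Chernoff's bound, all counts are at most $R=20\max\{1,L/k\}\ln n$ except with probability $n^{-10}$.

When the counts obey this bound, Lemma A4 shows that $x_{H_1}/\varepsilon^2$ and $y_{H_2}$ are conditionally $(R/\mu,CR)$-regular. They are independent. By the product property they remain so given $\Pi=(\Pi_{H_1},\Pi_{H_2})$, which takes at most $2^{3B}$ values. In particular $E[x_{H_1}'y_{H_2}|\Pi]=E[x_{H_1}|\Pi]'E[y_{H_2}|\Pi]$. Jensen's inequality and Lemma A3 bound its second moment by $C\varepsilon^4BR^2/\mu$. The other term of $f_H$ is treated in the same way.

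The exceptional event contributes at most $C\varepsilon^4n^{-6}$, because $|f_H|\le\varepsilon^2n^2$. Removing the extra conditioning can only reduce the second moment. Therefore

$$\|f_H\|_H^2\le C\varepsilon^4B(\ln n)^2\,\frac Lk\max\Big\{1,\frac Lk\Big\}.$$

Apply Lemma A5 to the intervals at each depth of the bisection. Then apply the triangle inequality over the $O(\ln n)$ depths. This proves (6.5).

Next let $\mathcal C$ consist of the labels and types in $J$, together with the signs of its type zero observations. The remaining signs in $J$ are fair and independent of everything else. Given $\mathcal C$, or given $\omega_J$, the coordinates of $a$ are independent. The density of $a_j$ on $[-\varepsilon,\varepsilon]$ is proportional to

$$p_j(u)=\prod_{i\in J:\ j_i=j,\ t_i=0}(1+uU_i).$$

The $j$th coordinate of $z=a-x_J$ is $a_j-\tau(a_j)p_j'(a_j)/p_j(a_j)$. Its conditional mean is zero, because

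$$\int_{-\varepsilon}^\varepsilon\{up_j(u)-\tau(u)p_j'(u)\}\,du=-\big[\tau p_j\big]_{-\varepsilon}^{\varepsilon}=0.$$

Suppose now that $|J|\le k$. Except with probability $n^{-10}$, no label occurs in $J$ more than $R=20\ln n$ times. Fix such a value of $\mathcal C$. The coordinates of $z$ are then independent, centered, and bounded by $2\varepsilon R$. By Lemma A4 with $\mu=1$, both $z/(2\varepsilon R)$ and $y_J$ are conditionally $(R,CR)$-regular.

Given $\mathcal C$, the pair $(a,\omega_{J^c})$ is independent of the type one signs in $J$. By the product property this remains true given $\Pi_J$. It follows that

$$E[z'y_J\mid a,\mathcal C,\Pi_J]=z'E[y_J\mid\mathcal C,\Pi_J].$$

Lemma A3 bounds the second moment of this quantity, given $\mathcal C$, by $C\varepsilon^2R^4B$. The exceptional event contributes at most $C\varepsilon^2n^{-6}$. Jensen's inequality gives (6.6). *Q.E.D.*

**Lemma A7:** *For any event $\mathcal E$ determined by the final state,*

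$$\Big|\frac d{d\lambda}\Pr\nolimits_\lambda(\mathcal E)\Big|_{\lambda=0}\le C\sqrt B\,(\ln n)^2\min\Big\{\frac{\varepsilon^2n}k,\ \varepsilon\sqrt{\frac nk}\Big\}.$$

*The same bound holds for procedures with a random tape.*

Proof: Let $J$ be the whole sample. The derivative is $E[1_{\mathcal E}\,a'y_J]$. Since $E[a-x_J|\omega_J]=0$, it equals $E[1_{\mathcal E}\,x_J'y_J]$. The event $\mathcal E$ is determined by $\Pi_J$, so (6.5) gives the first bound.

For the second, divide the sample into at most $2n/k$ intervals $J_l$ of length at most $k$. Equations (6.5) and (6.6) give $\|a'y_{J_l}\|_{J_l}^2\le C\varepsilon^2B(\ln n)^4$. Lemma A5 then gives $\|a'y_J\|_J^2\le C\varepsilon^2B(\ln n)^4n/k$.

For a procedure with a random tape, apply these bounds to each value of the tape and average. *Q.E.D.*

**Proof of Theorem 2:** Rounding $k$ down to a level does not decrease $e_\alpha(k)e_\gamma(k)$, and it decreases $v(k)$ by at most a factor $2^q$. It therefore suffices to treat a level $k\le n$ in (2.2).

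Fix a nonzero smooth function $\phi$, compactly supported in $(0,1)^q$, with $|\phi|\le1$ and $\int\phi=0$. Let $\phi_j$ be its copy on the $j$th subcube, with the same height. For $u,w\in[-1/2,1/2]^k$ write $u(z)=\sum_ju_j\phi_j(z)$, and define $w(z)$ likewise.

Let $\mathcal L(u,w)$ be the law of a triple $(j,D,U)$ in which $j$ is uniform, $D$ is an independent fair bit, and $U$ is a sign. The mean of $U$ is $u_j$ when $D=0$ and $w_j$ when $D=1$. We turn such a triple into an observation $W$ without using $u$ or $w$.

*Treatment and policy effects.* If $D=0$, draw $Z$ from the density $k(1+U\phi_j)$ on subcube $j$, and let $Y$ be a fair sign. If $D=1$, draw $Z$ uniformly on subcube $j$, and let $Y$ be a sign with mean $U\phi_j(Z)$. The density of $X$ is then $[1+u(z)]/2$ at $d=0$ and $1/2$ at $d=1$. Also $\gamma_0(x)=d\,w(z)$. For the average treatment effect,

$$\alpha_0(1,z)=2+u(z),\qquad\alpha_0(0,z)=-2+\frac{u(z)}{1+u(z)}.$$

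For the policy effect, $\alpha_0(x)=d[2+u(z)]$. In both cases $\theta_0=\frac12\int u(z)w(z)\,dz$.

*Conditional covariance.* Draw $X=Z$ uniformly on subcube $j$, and draw a sign $U^\circ$ with mean $U\phi_j(Z)$. Set $Y^\circ=(1-D)U^\circ$ and $Y=DU^\circ$. Then $\alpha_0=-u/2$, $\gamma_0=w/2$, and $\theta_0=-\frac14\int u(z)w(z)\,dz$.

Assumption 1 holds in each case. On subcube $j$, the functions $u$ and $u/(1+u)$ are rescaled smooth bumps whose derivatives of each order $l$ are $O(|u_j|k^{l/q})$. The same is true of $w$, with $w_j$ in place of $u_j$. Hence Assumption 2 holds if $|u_j|\le c_1e_\alpha(k)$ and $|w_j|\le c_1e_\gamma(k)$ for a small constant $c_1\le1/2$.

Take $\varepsilon=c_1e(k)$ and draw $a$ as in the auxiliary experiment. Put $(u,w)=(a,\vartheta a)$ if $e_\alpha(k)\ge e_\gamma(k)$, and $(u,w)=(\vartheta a,a)$ otherwise. Here

$$0\le\vartheta\le\bar\vartheta=\frac{c_2}{e(k)^2}\min\Big\{e_\alpha(k)e_\gamma(k),\ \frac{v(k)}{\sqrt B\ln^2n}\Big\},\qquad c_2\le\frac12.$$

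All these distributions belong to $\mathcal F_n$. For an event $\mathcal E$ determined by $\check\theta$, let $p(\vartheta)$ be its probability averaged over $a$. This is a polynomial in $\vartheta$.

We bound $p'(\vartheta)$ at each $\vartheta\in[0,\bar\vartheta]$ by transforming auxiliary observations. Each observation keeps its label.

- A type one observation gets $D=1$ and keeps its sign.
- With probability $2/3$, a type zero observation gets $D=0$ and keeps its sign.
- Otherwise a type zero observation gets $D=1$. It then keeps its sign with probability $2\vartheta$, and receives a fresh fair sign with the remaining probability.

The resulting triple has law $\mathcal L(a,(\vartheta+\lambda/2)a)$. Replacing $D$ by $1-D$ gives the other ordering.

Put the randomness for this transformation, and for the construction of $W$, on the tape. It is then the same in every pass. The estimator becomes a procedure for the auxiliary experiment with the same $T$ and $S$, and the probability of $\mathcal E$ is $p(\vartheta+\lambda/2)$. Lemma A7 gives

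$$|p'(\vartheta)|\le C\sqrt B\,(\ln n)^2e(k)^2/v(k).$$

For small $c_2$ it follows that $|p(\bar\vartheta)-p(0)|\le1/10$.

At $\vartheta=0$ we have $\theta_0=0$. At $\bar\vartheta$ we have $|\theta_0|\ge\bar\vartheta|a|^2\int\phi^2/(4k)$. If $|a|^2/k<\varepsilon^2/800$, then at least half the coordinates satisfy $|a_j|<\varepsilon/20$. By Markov's inequality this has probability at most $1/10$. So with probability at least $9/10$,

$$|\theta_0|\ge2\Delta,\qquad\text{where }\Delta=\frac{\bar\vartheta\varepsilon^2}{6400}\int\phi^2.$$

Take $\mathcal E=\{|\check\theta|\ge\Delta\}$. If $\Pr_F(|\check\theta-\theta_0|\ge\Delta)<1/3$ throughout $\mathcal F_n$, then $p(0)\le1/3$ and $p(\bar\vartheta)\ge(9/10)(2/3)$. This contradicts the bound on their difference. Maximizing over $k$ gives the term $r_n(B)/\ln^2n$.

For the term $n^{-1/2}$, let $h\in\{0,c_3n^{-1/2}\}$. For the two effects, take $Z$ uniform, $D$ an independent fair bit, and $Y$ a sign with mean $hD$. For the covariance, take fair signs $Y$ and $Y^\circ$ with correlation $h$, independent of a uniform $X$. These distributions lie in $\mathcal F_n$ because $d_\gamma\le1/2$, and $\theta_0$ equals $h$ or $h/2$. The chi-squared divergence between the two sample laws is at most $e^{c_3^2}-1$. For small $c_3$ their total variation distance is at most $1/10$, and the same testing argument applies. *Q.E.D.*

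**Proof of Corollary 3:** Take $k=n^{1-2\max\{d_\alpha,d_\gamma\}}\in[1,n]$. The hypothesis on $d_\alpha$ gives $k^{-\xi_\alpha}\ge n^{-\xi_\alpha(1-2d_\alpha)}\ge n^{-d_\alpha}$. Thus $e_\alpha(k)=n^{-d_\alpha}$, and likewise $e_\gamma(k)=n^{-d_\gamma}$. Also $v(k)\ge e(k)\sqrt{k/n}=n^{-d_\alpha-d_\gamma}$. This proves the bound on $r_n(B)$.

By Theorem 2, root-n consistency forces $r_n(B)=O(n^{-1/2}\ln^2n)$, which gives the bound on $TS$.

By (2.1), the DML average based on $\bar\alpha$ and $\bar\gamma$ has bias $O(n^{-d_\alpha-d_\gamma})$. Its variance is $O(1/n)$. It needs one running sum, rounded as in the proof of Theorem 1. *Q.E.D.*

**Proof of Corollary 4:** Write $e_\alpha(n^x)e_\gamma(n^x)=n^{-\chi(x)}$, where

$$\chi(x)=\max\{d_\alpha,x\xi_\alpha\}+\max\{d_\gamma,x\xi_\gamma\}.$$

This function is convex and nondecreasing, with $\chi(0)<1/2<\chi(1)$. So $K=n^{x_0}$ for a unique $x_0\in(0,1)$. Put $\varsigma=[1/2-\chi(0)]/x_0>0$. By convexity, $e_\alpha(k)e_\gamma(k)$ is at least $n^{-1/2}(K/k)^\varsigma$ for $k\le K$, and at most that quantity for $k\ge K$. Note also that $v(tk)\le t\,v(k)$ for $t\ge1$. Let $\ell=(\ln n)^{A'}$ for a constant $A'$.

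For i), split the supremum in (2.2) at $K\ell$ to get

$$\sqrt n\,r_n(B)\le\max\big\{\ell^{-\varsigma},\ \ell\sqrt{B_n^*/B}\big\}.$$

Also $e_\alpha(n)e_\gamma(n)=n^{-\chi(1)}$. Choosing $A'$ and then $A$ large makes the last term in Theorem 1 $o_p(n^{-1/2})$.

For ii), let $k^*$ attain the supremum that defines $B_n^*$, and take $k=\max\{1,k^*/\ell\}$. For large $n$ we have $k\le K/\ell$ and $v(k)\ge v(k^*)/\ell$. Hence

$$\sqrt n\,r_n(B)\ge\min\big\{\ell^\varsigma,\ \ell^{-1}\sqrt{B_n^*/B}\big\}.$$

For large $A'$ and $A$ this exceeds $\ln^3n$, and Theorem 2 gives the conclusion. *Q.E.D.*

**Proof of Corollary 5:** Let $\underline\xi=\min\{\xi_\alpha,\xi_\gamma\}$. Here $K=n^{1/(2\xi_+)}$, so

$$B_n^*\asymp\max\{1,\ K^{1-2\underline\xi},\ K^2/n\}=n^\kappa.$$

Up to a factor of two, $r_n(B)$ is the larger of

$$\sup_{1\le k\le n}\min\Big\{k^{-\xi_+},\frac k{n\sqrt B}\Big\}\qquad\text{and}\qquad\sup_{1\le k\le n}\min\Big\{k^{-\xi_+},\frac{k^{1/2-\underline\xi}}{\sqrt{nB}}\Big\}.$$

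The entries of the first minimum cross at $k=(n\sqrt B)^{1/(1+\xi_+)}$. If $\underline\xi<1/2$, those of the second cross at $k=(nB)^{1/(1+2\bar\xi)}$. A crossing in $[1,n]$ gives the corresponding term in the statement. If a crossing lies beyond $n$, both that term and the supremum are at most $n^{-\xi_+}\le n^{-1/2}$. If $\underline\xi\ge1/2$, the second supremum and the last term in the statement are both at most $n^{-1/2}$. *Q.E.D.*
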